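# Comparison of Channels for Empirical Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder that knows an i.i.d. source in advance, and a decoder that observes the encoder's actions through a noisy channel, aim at a target empirical distribution. Given two finite memoryless channels with the same input alphabet, we ask when every target achievable over $T'$ is achievable over $T$, and what extra rate compensates for $T$ otherwise. For a causal decoder, $T$ is better in this sense if and only if $T'$ is a degraded version of $T$. For a strictly causal decoder with source feedforward, it is better if and only if it is more capable. Without feedforward, it is better for every number $k$ of channel uses per source symbol if and only if it is less noisy. In this last setting, if the input is binary or $T$ is an erasure channel, the compensating rate equals the secrecy capacity of the wiretap channel with main channel $T'$ and eavesdropper's channel $T$. With three or more input letters, no fixed $k$ yields the less noisy order. In particular, strictly causal comparison does not tensorize.

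## I. Introduction

Autonomous devices often communicate through the very actions that they have to coordinate. What they can achieve then depends on how well one device observes the other. A designer may have to choose this observation channel before the source and the objective are known. Capacity does not settle the choice, because the target prescribes how the channel input depends on the source. We ask when one channel is preferable to another for all coordination problems at once.

We proceed in two steps. First, we order channels by inclusion of their sets of achievable targets. Second, when inclusion fails, we measure the failure by the capacity of the smallest parallel link that restores it.

Empirical coordination is developed in [1]. Coordination through actions is characterized for a perfect channel in [2], [3]. For a noisy channel, Le Treust [4] determines the achievable targets for strictly causal and for causal decoding. Larrousse, Lasaulce and Bloch [5] treat strictly causal decoding with and without source feedforward. These characterizations concern one fixed channel.

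Comparison of channels through decision problems goes back to Blackwell [6], and its quantitative form to Le Cam [7]. The less noisy and more capable orders are due to Körner and Marton [8]. Both tensorize, and the first is equivalent to the vanishing of a secrecy capacity [9]. Further characterizations of channel orders appear in [10], [11], [12]. The closest quantitative notions are the orders "with advantage" of Kougang-Yombi and Hązła [13], which allow an additive slack in the mutual information inequalities; see also [14] for quantum channels. To our knowledge, these orders and slacks have not been identified with a comparison of coordination regions.

In this paper, we show that the three decoders of [4] correspond to the three classical orders. Sufficiency of each order follows from standard identities. The main difficulty is necessity for the strictly causal decoder. The less noisy order is tested by an auxiliary random variable, but a target cannot prescribe that variable: the encoder is free to choose another one. For binary inputs and for erasure channels, we construct sources that make the required variable optimal, or arbitrarily close to optimal. For general channels, we prove that several channel uses per source symbol may be needed to detect a failure of the less noisy order, and that their number is unbounded.

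Sec. II describes the model. Sec. III treats strictly causal decoding, and Sec. IV treats source feedforward and causal decoding. Sec. V concludes. The proofs are in App. A–E.

## II. System model

Alphabets are finite and logarithms are natural. We write $A-B-C$ for a Markov chain, $\mu T$ for the output distribution of $T$ under the input distribution $\mu$, and $\|\cdot\|_{\rm tv}$ for half the $\ell_1$ norm. The channels $T(y|x)$ and $T'(y'|x)$ share the input alphabet $\mathcal X$.

The source is i.i.d., and the encoder chooses $X^n=f(U^n)$. We consider three decoders:

- strictly causal (s): $V_i=g_i(Y^{i-1})$;
- strictly causal with source feedforward (f): $V_i=g_i(Y^{i-1},U^{i-1})$;
- causal (c): $V_i=g_i(Y^i)$.

**Definition II.1.** A *target* is a distribution $Q(u,x,v)$, whose first marginal is the source distribution. It is *achievable* over $T$ if, for some sequence of codes, the empirical distribution of $(U^n,X^n,Y^n,V^n)$ converges in probability to a distribution with marginal $Q$.

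The output is left out of the target because the two channels may have different output alphabets. The information constraints are

$$J^{\rm s}_T(Q)=\max\big[I(W;Y|V)-I(U;V,W)\big],\tag{1}$$

$$J^{\rm f}_T(Q)=I(X;Y|U,V)-I(U;V),\tag{2}$$

$$J^{\rm c}_T(Q)=\max\big[I(W_1;Y|W_2)-I(U;W_1,W_2)\big].\tag{3}$$

In (1) and (2), the joint distribution is $Q(u,x,v)P(w|u,x,v)T(y|x)$. In (3), it ranges over the distributions $P(u,x,w_1,w_2)T(y|x)P(v|y,w_2)$ with marginal $Q$. The maxima are over all finite auxiliary alphabets and are attained.

**Theorem II.2** ([4, Theorem III.1, Sec. III-C, Sec. V], [5]). *For $m\in\{\rm s,f,c\}$, the target $Q$ is achievable over $T$ with decoder $m$ if and only if $J^m_T(Q)\ge0$.*

As in [4, Remark III.4], each source symbol may be synchronized with $k$ channel uses. A target is then a distribution $Q(u,x^k,v)$, and $T$ is replaced by the product channel $T^k$.

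**Definition II.3.** We write $T\succeq^m_kT'$ if, for all finite $\mathcal U$ and $\mathcal V$, every target achievable over $T'^k$ with decoder $m$ is achievable over $T^k$ with decoder $m$. The *compensation rate* is

$$\Delta^m_k=\frac1k\sup\big\{\max(0,-J^m_{T^k}(Q))\;:\;J^m_{T'^k}(Q)\ge0\big\}.$$

Thus $T\succeq^m_kT'$ if and only if $\Delta^m_k=0$. By Lemma 1 in App. A, $\Delta_k^m$ is the least capacity, per use of $T$, of a parallel link that lets $T$ achieve everything that $T'$ achieves.

For a fixed source, the achievable targets form a compact convex set. By separation, $T\succeq^m_kT'$ also means that the optimal expected utility over $T$ is at least that over $T'$, for every source and every utility function $\Phi(u,x^k,v)$.

Define

$$C_{\rm M}=\max_{P_X}\big[I(X;Y')-I(X;Y)\big],\qquad C_{\rm S}=\max_{W-X-(Y,Y')}\big[I(W;Y')-I(W;Y)\big].$$

The channel $T$ is *more capable* than $T'$ if $C_{\rm M}=0$, and *less noisy* if $C_{\rm S}=0$. The number $C_{\rm S}$ is the secrecy capacity with main channel $T'$ and eavesdropper's channel $T$ [9]. The channel $T'$ is a *degraded* version of $T$ if it is $T$ followed by another channel. Finally, the contraction coefficients of $T$ are

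$$\eta(\mu,T)=\sup_{0<D(\lambda\|\mu)<\infty}\frac{D(\lambda T\|\mu T)}{D(\lambda\|\mu)},\qquad \eta_T=\sup_\mu\eta(\mu,T),$$

where an empty supremum is zero.

## III. Main results

### A. Characterization of the order for strictly causal decoding

**Theorem III.1.** *We have $T\succeq^{\rm s}_kT'$ for every $k\ge1$ if and only if $T$ is less noisy than $T'$. Moreover,*

$$C_{\rm M}\le\Delta^{\rm s}_1\le\Delta^{\rm s}_k\le C_{\rm S}\quad\text{for all }k,\qquad \liminf_{k\to\infty}\Delta^{\rm s}_k\ge(1-\eta_T)\,C_{\rm S}.\tag{4}$$

The proof is in App. A and B. The equivalence holds even when $\eta_T=1$.

*Proof ideas:*

- For a distribution $Q(u,x)$, consider the Gel'fand–Pinsker functional [15]
$$G_T(Q)=\max_{P(w|u,x)}\big[I(W;Y)-I(W;U)\big].$$
The comparison reduces to
$$k\,\Delta^{\rm s}_k=\sup_{Q(u,x^k)}\big[G_{T'^k}(Q)-G_{T^k}(Q)\big].\tag{5}$$
- We let the source be a list of random inputs, one for each message of a code designed for $T'$. The target requires the encoder to send an element of the list. Over $T'$, its whole freedom of choice is decoded. Over $T$, strong data processing limits every possible use of that freedom.

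### B. Particular cases

**Theorem III.2 (Secrecy capacity).** *Suppose that either*

1. *$|\mathcal X|=2$ and $T$ is arbitrary, or*
2. *$\mathcal X$ is arbitrary and $T$ is an erasure channel with erasure probability in $(0,1)$.*

*Then, for every $T'$ and every $k\ge1$,*

$$\Delta^{\rm s}_k=C_{\rm S}.$$

*In case 1, the supremum in (5) for $k=1$ is attained with $\mathcal X=\{0,1\}$, $\mathcal U=\{0,1,*\}$, and $X=U$ whenever $U\ne*$.*

The proof is in App. C. The coordination problem contains no secrecy requirement, yet its compensation rate is a secrecy capacity. The extremal distribution in case 1 describes a memory whose cells are stuck at 0, stuck at 1, or free [16].

*Proof ideas:*

- Take $W$ that achieves $C_{\rm S}$. If $W$ is also optimal in $G_T(Q)$, then using it in $G_{T'}(Q)$ gives a difference of at least $C_{\rm S}$, since the terms $I(W;U)$ cancel.
- We build $Q$ together with a linear upper bound on $H(U)-H(Y)$ that certifies this optimality. For erasure channels, the certificate is asymptotically tight.

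Some restriction on the channels is necessary.

**Proposition III.3.** *Let $\mathcal X=\{0,1\}^2$. Let $T$ reveal a uniformly chosen coordinate together with its index, and let $T'$ reveal the parity of the two coordinates. Then $\sup_k\Delta^{\rm s}_k<C_{\rm S}=\log2$.*

The proof is in App. D.

### C. A fixed number of channel uses

For a channel $Z$ and $\tau\in(0,1]$, let $Z_\tau$ deliver the output of $Z$ with probability $\tau$ and an erasure otherwise.

**Theorem III.4.** *Suppose that the rows $T(\cdot|x)$ are pairwise distinct, that all entries of $Z$ are positive, and that some $\xi\in\mathbb R^{\mathcal X}$ satisfies $\xi T=0$ and $\xi Z\ne0$. Then $T$ is not less noisy than $Z_\tau$ for any $\tau>0$. There are constants $0<c<C$, depending only on $T$ and $Z$, such that*

$$T\succeq^{\rm s}_kZ_\tau\ \text{ if }k\tau\le c,\qquad\qquad T\not\succeq^{\rm s}_kZ_\tau\ \text{ if }k\tau\ge C.$$

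The proof is in App. D.

**Corollary III.5.** *If $|\mathcal X|\ge3$, then for each fixed $k$ the order $\succeq^{\rm s}_k$ is strictly weaker than the less noisy order. Moreover, on some finite input alphabet there are channels with $T\succeq^{\rm s}_1T'$ and $T^2\not\succeq^{\rm s}_1T'^2$.*

*Proof.* Take a binary-output $T$ with distinct rows, and a positive invertible $Z$. The rows of $T$ are linearly dependent, so Theorem III.4 applies. Taking $\tau\le c/k$ gives the first claim. For such a $\tau$, there is a largest $j$ with $T\succeq^{\rm s}_jZ_\tau$. The pair $(T^j,Z_\tau^j)$ gives the second claim. ∎

## IV. Source feedforward and causal decoding

**Theorem IV.1 (Source feedforward).** *For every $k$, $\Delta^{\rm f}_k=C_{\rm M}$. Hence $T\succeq^{\rm f}_kT'$ if and only if $T$ is more capable than $T'$.*

Call a finite channel $P(s|x)$ a *supplement* if $T'$ is a degraded version of the channel $T(y|x)P(s|x)$ with output $(Y,S)$.

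**Theorem IV.2 (Causal decoding).** *For every $k$, $T\succeq^{\rm c}_kT'$ if and only if $T'$ is a degraded version of $T$. For $k=1$,*

$$\Delta^{\rm c}_1=\sup_{P_X}\ \inf_{\text{supplements}}I(X;S).\tag{6}$$

Both proofs are in App. E. The inner infimum in (6) has the form of the rate for source coding with causal side information [17].

**Example IV.3.** Let $T$ be a binary erasure channel with erasure probability $e$, and let $T'$ be a binary symmetric channel with crossover probability $p\in(0,1/2)$. The known thresholds for the classical orders [18, Ch. 5] give the following table, where $h_2$ is the binary entropy in bits.

| Decoder | $T$ is better if and only if | Value at $p=1/4$ |
|---|---|---|
| Causal | $e\le2p$ | $0.5$ |
| Strictly causal | $e\le4p(1-p)$ | $0.75$ |
| Feedforward | $e\le h_2(p)$ | $\approx0.811$ |

For $p=1/4$ and $e=0.8$, the erasure channel carries at least as much mutual information under every input distribution. Nevertheless, some strictly causal targets are achievable over the symmetric channel and not over the erasure channel.

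## V. Conclusion

The decoder's observation structure determines which channel order governs coordination. Causal decoding gives degradation, and source feedforward gives the more capable order. Strictly causal decoding gives the less noisy order when all $k$ are allowed, and strictly weaker orders for fixed $k$ when $|\mathcal X|\ge3$. Its compensation rate is the secrecy capacity for binary inputs and for erasure channels $T$. We have not determined this rate for general channels, where it satisfies (4) and can stay below $C_{\rm S}$ uniformly in $k$.

## Appendix A. Parallel link and upper bound

We use two identities. Telescoping $I(W;A^i,B_{i+1}^k)$ gives the identity of Csiszár and Körner [9]:

$$I(W;A^k)-I(W;B^k)=\sum_{i=1}^k\big[I(W;A_i|A^{i-1},B_{i+1}^k)-I(W;B_i|A^{i-1},B_{i+1}^k)\big].\tag{7}$$

The chain rule gives

$$\begin{aligned}I(W_1;Y,S|W_2)-I(U;W_1,W_2)={}&I(W_1;Y|W_2,S)-I(U;W_1,W_2,S)\\&+I(U,W_1;S|W_2).\end{aligned}\tag{8}$$

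**Lemma 1.** *Place in parallel with $T$ an independent channel $X_0\to S$ of capacity $R$. For each decoder $m$, the information constraint of the pair, maximized over the extensions of $Q$ to $X_0$, equals $J^m_T(Q)+R$.*

*Proof.* For the lower bound, take a capacity-achieving $X_0$ independent of the original variables. In cases s and c, append it to $W$ or to $W_1$.

For the upper bound, case s follows from $I(W;S|Y,V)\le I(X_0;S)\le R$. Case f follows from $I(X,X_0;Y,S|U,V)\le I(X;Y|U,V)+R$. In case c, the pair $(W_1,(W_2,S))$ is feasible in (3) for $T$ alone, and the last term of (8) is at most $I(X_0;S)\le R$. ∎

A channel use with a frozen input is a link of capacity zero. Hence $\succeq^m_{k+1}$ implies $\succeq^m_k$.

**Proof of (5).** It suffices to treat $k=1$. The auxiliary variable in (1) can be optimized separately for each $v$, so

$$J^{\rm s}_T(Q)=\sum_vQ(v)\,G_T(Q_{UX|V=v})-I(U;V).$$

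If $J^{\rm s}_{T'}\ge0$, then $-J^{\rm s}_T\le J^{\rm s}_{T'}-J^{\rm s}_T$, which is at most the supremum in (5). This supremum is nonnegative, as a constant $X$ shows.

Conversely, fix $Q(u,x)$. Take $U_0$ independent of $(U,X)$ with $H(U_0)=G_{T'}(Q)\ge0$. Use the source $(U,U_0)$ and require $V=U_0$. This target has $J^{\rm s}_{T'}=0$ and $-J^{\rm s}_T=G_{T'}(Q)-G_T(Q)$. ∎

**Proof of the first part of (4).** A constant $U$ gives $G_T=I(X;Y)$ and $G_{T'}=I(X;Y')$. Thus $\Delta_1^{\rm s}\ge C_{\rm M}$.

Next apply (7) with $(A,B)=(Y',Y)$. Each summand is an average of differences bounded by $C_{\rm S}$. Therefore $I(W;Y'^k)-I(W;Y^k)\le kC_{\rm S}$ for every $W$. Choosing $W$ optimal in $G_{T'^k}$ gives $\Delta^{\rm s}_k\le C_{\rm S}$.

Finally, consider the product distribution $Q^k$ and apply (7) with $(A,B)=(Y,U)$. The conditioning variables in the $i$-th summand are independent of $(U_i,X_i)$, so this summand is at most $G_T(Q)$. Product auxiliaries attain the bound. Thus $G_{T^k}(Q^k)=kG_T(Q)$, and likewise for $T'$. This gives $\Delta^{\rm s}_k\ge\Delta^{\rm s}_1$. ∎

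## Appendix B. Proof of Theorem III.1

**Lemma 2 (Random lists).** *Let $M$ be uniform on a finite set. For each $m$, let $\lambda_m$ be a product distribution on $\mathcal X^k$ whose factors $\mu$ satisfy $\eta(\mu,T)\le\eta\le1$. Let $U=(X^k(m))_m$ have independent entries $X^k(m)\sim\lambda_m$, independent of $M$, and set $X^k=X^k(M)$. Then the distribution $Q$ of $(U,X^k)$ satisfies*

$$G_{T'^k}(Q)\ge I(M;Y'^k),\qquad G_{T^k}(Q)\le(1-\eta)\,I(M;Y^k)+\eta\,H(M).$$

*Proof.* The first bound uses $M$ as the auxiliary variable.

For the second, recall that $D(\lambda T^k\|\lambda_mT^k)\le\eta D(\lambda\|\lambda_m)$ for every $\lambda$ on $\mathcal X^k$ [19]. Indeed, expand the left side by the chain rule. By convexity, conditioning on $X^{i-1}$ in place of $Y^{i-1}$ can only increase the $i$-th term, and the one-letter inequality then applies.

Let $W$ be any auxiliary variable, drawn from $(U,X^k)$. Then

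$$\begin{aligned}I(W;Y^k|M)&\le\eta\,I(W;X^k|M)\\&\le\eta\,I(W;U|M)\\&\le I(W;U)+\eta\big[H(M)-I(W;M)\big].\end{aligned}\tag{9}$$

The first line applies the preceding inequality given $M=m$. The second holds because $X^k$ is a function of $(U,M)$. The third uses $I(W;U|M)=I(W;U)+I(W;M|U)-I(W;M)$ and $\eta\le1$.

By the chain rule, $I(W;Y^k)-I(W;Y^k|M)$ is at most $I(M;Y^k)$, and also at most $I(W;M)$. Hence

$$I(W;Y^k)\le(1-\eta)I(M;Y^k)+\eta I(W;M)+I(W;Y^k|M).$$

Inserting (9) cancels $I(W;M)$ and proves the lemma. ∎

**Lower bound.** Fix $P_{WX}$, write $\mu_w=P_{X|W=w}$, and let $\eta=\max_w\eta(\mu_w,T)$. The channel coding theorem for $W\to Y'$ provides constant-composition codes $\{w^k(m)\}$ whose types tend to $P_W$, whose rates tend to $I(W;Y')$, and whose error probabilities tend to zero. Put $\lambda_m=\prod_i\mu_{w_i(m)}$.

By Fano's inequality, both $H(M)$ and $I(M;Y'^k)$ equal $kI(W;Y')+o(k)$. Also,

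$$I(M;Y^k)\le\mathbb E\,D\big(\lambda_MT^k\,\|\,(P_XT)^k\big)=kI(W;Y)+o(k).$$

Lemma 2 and (5) yield

$$\liminf_k\Delta^{\rm s}_k\ge(1-\eta)\big[I(W;Y')-I(W;Y)\big].\tag{10}$$

This completes (4).

**The order.** If $T$ is less noisy, then (4) gives $\Delta^{\rm s}_k=0$ for all $k$. Suppose now that it is not.

Join two inputs when their rows in $T$ have a common possible output. Let $K$ be the connected component containing $X$; it is also a function of $Y$. If $T$ were less noisy than $T'$ on each component, then for every $W$ we would have

$$I(W;Y)=I(W;K)+I(W;Y|K)\ge I(W;K)+I(W;Y'|K)\ge I(W;Y').$$

So some $P_{WX}$ supported on one component has $I(W;Y')>I(W;Y)$. By continuity, we may take every $\mu_w$ positive on that component.

For a positive input distribution on a connected component, $\eta(\mu_w,T)<1$, by the theorem of Ahlswede and Gács on indecomposable distributions [19]. Then (10) gives $\Delta^{\rm s}_k>0$ for all large $k$. ∎

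## Appendix C. Proof of Theorem III.2

By (4), it suffices to prove $\Delta^{\rm s}_1\ge C_{\rm S}$. Fix $P_{WX}$ achieving $C_{\rm S}$, and write $\mu_w=P_{X|W=w}$.

Both constructions represent a norm as a sum or an average of weighted maxima. Such representations, for monotone norms in the plane and for $\ell_p$ norms, are familiar from the geometry of max-stable distributions [20].

### A. Binary input

Put $\varphi(\mu)=H(\mu T')-H(\mu T)$. The objective in $C_{\rm S}$ equals $\varphi(P_X)-\sum_wP(w)\varphi(\mu_w)$. The graph of $\varphi$ is a connected compact subset of the plane. By the Fenchel–Eggleston theorem, we may therefore take $W\in\{0,1\}$.

For an output distribution $s$, define $g_s(x)=\prod_ys(y)^{T(y|x)}$, with $0^0=1$. Write $s_w=\mu_wT$ and $g_w=g_{s_w}$. Put $\ell_w(x)=\mu_w(x)/g_w(x)$ on the support of $\mu_w$, where $g_w>0$, and $\ell_w(x)=0$ elsewhere. The arithmetic–geometric mean inequality gives, for every $s$,

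$$\langle\ell_w,g_s\rangle\le\sum_{y:\,s_w(y)>0}\ \sum_x\mu_w(x)T(y|x)\frac{s(y)}{s_w(y)}\le1=\langle\ell_w,g_w\rangle.\tag{11}$$

Let $d=\ell_0-\ell_1$. By (11), $\langle d,g_0\rangle\ge0\ge\langle d,g_1\rangle$. The vectors $g_0$ and $g_1$ are nonnegative and nonzero, so the coordinates of $d$ are neither both positive nor both negative. After exchanging the labels of $W$ if necessary, $d(0)\ge0\ge d(1)$.

Define nonnegative weights on $\{0,1,*\}\times\{0,1\}$ by

$$a(0,0)=\ell_1(0),\quad a(1,1)=\ell_0(1),\quad a(*,0)=d(0),\quad a(*,1)=-d(1),$$

and $a(0,1)=a(1,0)=0$. By (11),

$$\sum_u\max_x\,a(u,x)g_s(x)=\max\big\{\langle\ell_0,g_s\rangle,\langle\ell_1,g_s\rangle\big\}\le1.\tag{12}$$

*The source.* Given $W=w$, let $(U,X)$ have mass $\rho_w(u,x)=a(u,x)g_w(x)$ on the three pairs $(0,0)$, $(1,1)$ and $(*,w)$. Its $X$-marginal is $\ell_wg_w=\mu_w$. So $\rho_w$ is a probability distribution, and $P_{WX}$ is unchanged. Let $Q=\sum_wP(w)\rho_w$.

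*Optimality of $W$.* Let $\rho$ be any distribution supported on $\{a>0\}$, with output distribution $s$. Since $\mathbb E_\rho\log g_s(X)=-H_\rho(Y)$, Jensen's inequality and (12) give

$$H_\rho(U)-H_\rho(Y)+\mathbb E_\rho\log a(U,X)=\mathbb E_\rho\log\frac{a(U,X)g_s(X)}{\rho_U(U)}\le0.\tag{13}$$

Under $\rho_w$, the input is a function of $U$. The ratio in (13) then equals one, and equality holds.

Apply (13) to the conditional distributions of $(U,X)$ given any auxiliary variable $\tilde W$. We obtain

$$H(U|\tilde W)-H(Y|\tilde W)\le-\mathbb E_Q\log a(U,X),$$

with equality for $\tilde W=W$. Hence $G_T(Q)=I(W;Y)-I(W;U)$. Since $G_{T'}(Q)\ge I(W;Y')-I(W;U)$, the difference $G_{T'}(Q)-G_T(Q)$ is at least $C_{\rm S}$. ∎

### B. Erasure channel

Let $1-\alpha$ be the erasure probability, so that $I(\tilde W;Y)=\alpha I(\tilde W;X)$ for every auxiliary variable $\tilde W$.

Under a reference probability $\mathbb P_0$, let $(E_x)_{x\in\mathcal X}$ be independent standard exponential variables. Put $F_x=E_x^{-\alpha}/\Gamma(1-\alpha)$. For any distribution $\mu$, the minimum of $E_x/\mu(x)$ is standard exponential. The minimizer has distribution $\mu$ and is independent of the minimum. Consequently,

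$$L_\mu=\max_xF_x\,\mu(x)^\alpha\quad\text{satisfies}\quad\mathbb E_0L_\mu=1.$$

*The source.* Given $W=w$, draw $F$ with density $L_{\mu_w}$ with respect to $\mathbb P_0$, and let $X$ be the maximizer in $L_{\mu_w}$. By the independence just stated, $X\sim\mu_w$.

Define a finite-valued vector $U$ by rounding each $\log F_x$ toward zero to a multiple of $1/n$, clipping it to $[-n,n]$, and exponentiating. Let $Q_n$ be the distribution of $(U,X)$, and let $\pi$ be the distribution of $U$ under $\mathbb P_0$. Since $U_x\le1+F_x$, dominated convergence gives $\varepsilon_n:=\sum_x\mathbb E_0|U_x-F_x|\to0$.

*Near-optimality of $W$.* For any $\rho(u,x)$ with $\rho_U\ll\pi$ and $X$-marginal $\mu$, Jensen's inequality gives

$$\mathbb E_\rho\log U_X-\alpha H(\mu)-D(\rho_U\|\pi)\le\log\mathbb E_0\max_xU_x\mu(x)^\alpha\le\varepsilon_n.\tag{14}$$

Put $\kappa=\alpha H(X)+D(P_U\|\pi)$. Every auxiliary variable satisfies

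$$I(\tilde W;Y)-I(\tilde W;U)=\kappa-\alpha H(X|\tilde W)-\mathbb E\,D(P_{U|\tilde W}\|\pi).\tag{15}$$

By (14), this is at most $\kappa-\mathbb E\log U_X+\varepsilon_n$. For $W$ itself, data processing gives

$$D(P_{U|W=w}\|\pi)\le\mathbb E[\log L_{\mu_w}|W=w]=\mathbb E[\log F_X|W=w]-\alpha H(\mu_w),$$

so (15) is at least $\kappa-\mathbb E\log F_X$. Therefore

$$G_T(Q_n)\le I(W;Y)-I(W;U)+\mathbb E\log(F_X/U_X)+\varepsilon_n.$$

We have $|\log U_X|\le|\log F_X|$. The latter is integrable because $\mathbb E_0[F_x|\log F_{x'}|]<\infty$ for all $x,x'$. The last two terms thus tend to zero, and $\liminf_n[G_{T'}(Q_n)-G_T(Q_n)]\ge C_{\rm S}$. ∎

## Appendix D. Proofs of Theorem III.4 and Proposition III.3

Given $Q(u,x)$, let $x_0(u)$ be a most likely input given $u$, and put $\beta(u)=1-Q(x_0(u)|u)$. With $\tilde U$ an independent copy of $U$, define

$$B(Q)=\mathbb E\min\{\beta(U),\beta(\tilde U)\}=\int_0^1\mathbb P(\beta(U)>t)^2\,dt.$$

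Note that $B(Q)\ge(\mathbb E\beta(U))^2$.

**Lemma 3.** *Let $q=|\mathcal X|\ge2$, and suppose that any two rows of $T$ are at total variation distance at least $\delta>0$. Put $c_T=\delta^2/q^5$. Every $Q(u,x)$ admits an auxiliary variable $W$, independent of $U$, with $I(W;Y)\ge c_TB(Q)$.*

*Proof.* Let $x_1(u)$ be a second most likely input, and put $b(u)=Q(x_1(u)|u)\ge\beta(u)/q$. Partition $\mathcal U$ into at most $q^2$ classes according to the pair $(x_0(u),x_1(u))$. For a class $\mathcal E$, put $\phi_{\mathcal E}(t)=\mathbb P(U\in\mathcal E,\ 2b(U)>t)$. Then

$$\int_0^1\Big(\sum_{\mathcal E}\phi_{\mathcal E}(t)\Big)^2dt\ge\int_0^1\mathbb P(\beta(U)>qt/2)^2\,dt=\frac2qB(Q).$$

By the Cauchy–Schwarz inequality, some class $\mathcal E$, with pair $(x_0,x_1)$, has $\int\phi_{\mathcal E}^2\ge2B(Q)/q^5$.

Let $\Theta$ be uniform on $[0,1]$ and $\sigma$ a fair bit, with $\Theta,\sigma,U$ independent. If $U\in\mathcal E$ and $\Theta<2b(U)$, set $X=x_\sigma$. Otherwise, draw $X$ from the remaining mass of $Q(\cdot|U)$, normalized. This reproduces $Q$.

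Given $\Theta=t$, the output distributions for the two values of $\sigma$ are at distance at least $\delta\phi_{\mathcal E}(t)$. Pinsker's inequality gives $I(\sigma;Y|\Theta=t)\ge\delta^2\phi_{\mathcal E}(t)^2/2$. Take $W=(\Theta,\sigma)$ and integrate. Only the position of $\Theta$ among the numbers $2b(u)$ matters, so $W$ may be taken finite. ∎

### A. Theorem III.4 for small $k\tau$

Fix $Q(u,x^k)$, with $Q(u)>0$ for all $u$. Let $x_{0,i}$, $\beta_i$ and $B_i$ be the quantities above for the marginal of $(U,X_i)$, and put $B^*=\max_iB_i$. Drawing the variable of Lemma 3 from a single pair $(U,X_i)$ gives

$$G_{T^k}(Q)\ge c_TB^*.\tag{16}$$

Now let $W$ be any auxiliary variable. Define $t(w)=\|P_{U|w}-Q_U\|_{\rm tv}$ and

$$b_i(w,u)=\min\Big\{1,\frac{P(u|w)}{Q(u)}\Big\}\,\mathbb P\big(X_i\ne x_{0,i}(u)\,\big|\,u,w\big),\qquad p_i(w)=\sum_uQ(u)b_i(w,u).$$

We have $0\le b_i\le1$ and $\mathbb E\,b_i(W,u)\le\beta_i(u)$. Hence $\mathbb E[b_i(W,u)b_i(W,u')]\le\min\{\beta_i(u),\beta_i(u')\}$. This bound and Pinsker's inequality give, respectively,

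$$\mathbb E\,p_i(W)^2\le B_i,\qquad\mathbb E\,t(W)^2\le I(W;U).\tag{17}$$

Fix a nonempty set $S\subseteq\{1,\dots,k\}$ of size $j$. Let $\nu_S$ be the distribution of $(x_{0,i}(\tilde U))_{i\in S}$ for $\tilde U\sim Q_U$. Given $W=w$, couple $\tilde U$ maximally with $U$, conditionally independently of $X^k$ given $U$. The event $\{U=\tilde U,\ X_i\ne x_{0,i}(U)\}$ then has probability $p_i(w)$. A union bound gives

$$\|P_{X_S|w}-\nu_S\|_{\rm tv}\le t(w)+\sum_{i\in S}p_i(w).\tag{18}$$

Let $z>0$ be the smallest entry of $Z$, and let $O_S$ denote the outputs of $Z$ on the inputs $X_S$. Then

$$\begin{aligned}I(W;O_S)&\le\mathbb E\,D\big(P_{X_S|W}Z^j\,\|\,\nu_SZ^j\big)\\&\le4z^{-j}\,\mathbb E\,\|P_{X_S|W}-\nu_S\|_{\rm tv}^2\\&\le4z^{-j}(j+1)\big[I(W;U)+jB^*\big]\\&\le(8/z)^j\big[I(W;U)+B^*\big].\end{aligned}$$

The second line bounds the divergence by the $\chi^2$-divergence and uses $\nu_SZ^j\ge z^j$. The third uses (18), the Cauchy–Schwarz inequality and (17). The fourth uses $4j(j+1)\le8^j$.

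Over $Z_\tau^k$, the set of unerased positions is independent of $(W,X^k)$, and it equals $S$ with probability at most $\tau^{|S|}$. Summing over nonempty $S$,

$$I(W;Y'^k)\le\big(e^{8k\tau/z}-1\big)\big[I(W;U)+B^*\big].$$

If $k\tau\le c:=(z/8)\log(1+c_T)$, the prefactor is at most $c_T\le1$. Hence $G_{Z_\tau^k}(Q)\le c_TB^*$. Together with (16) and (5), this gives $T\succeq^{\rm s}_kZ_\tau$.

### B. Theorem III.4 for large $k\tau$

Distinct connected components of $T$ have disjoint output sets. The restriction of $\xi$ to each component is therefore annihilated by $T$, and at least one restriction is not annihilated by $Z$. So assume that $\xi$ is supported on one component.

The entries of $\xi$ sum to zero, since $\xi T=0$. Let $\mu$ be uniform on the component, and choose $\epsilon>0$ so that $\mu_\pm=\mu\pm\epsilon\xi$ are positive there. Then $\mu_+T=\mu_-T$ and $\mu_+Z\ne\mu_-Z$. Thus $T$ is not less noisy than $Z_\tau$.

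Apply Lemma 2 with $M\in\{+,-\}$ and $\lambda_\pm=\mu_\pm^k$. As in App. B, $\eta=\max_\pm\eta(\mu_\pm,T)<1$. Since $I(M;Y^k)=0$, we get $G_{T^k}\le\eta\log2$.

Let $\gamma<1$ be the Bhattacharyya coefficient of $\mu_+Z$ and $\mu_-Z$. Over $Z_\tau^k$, the bit $M$ can be decoded with error probability at most $(1-\tau(1-\gamma))^k\le e^{-k\tau(1-\gamma)}$. By Fano's inequality, $G_{Z_\tau^k}\ge I(M;Y'^k)>\eta\log2$ once $k\tau$ exceeds a constant depending only on $T$ and $Z$. Equation (5) concludes the proof. ∎

### C. Proposition III.3

Taking $X$ uniform and $W$ equal to its parity shows $C_{\rm S}=\log2$. Fix $Q(u,x^k)$. We have $G_{T'^k}(Q)\le k\log2$. Also $G_{T'^k}(Q)\le H(X^k|U)$, because $I(W;Y'^k)\le I(W;U,X^k)$.

Suppose that $G_{T'^k}(Q)\ge(k/2)\log2$. Let $e_i$ be the least probability of error in guessing $X_i$ from $(U,X^{i-1})$. The chain rule, Fano's inequality and concavity give $\frac1k\sum_ie_i\ge e_0$ for an absolute constant $e_0>0$.

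The rows of $T$ are distinct. Lemma 3, applied with source $(U,X^{i-1})$ and input $X_i$, provides a distribution for $W_i$ and a rule generating $X_i$ from $(U,X^{i-1},W_i)$. Draw $U,W_1,\dots,W_k$ independently and apply these rules successively. This reproduces $Q$, and

$$G_{T^k}(Q)\ge I(W^k;Y^k)\ge\sum_iI(W_i;Y_i)\ge c_T\sum_ie_i^2\ge kc_Te_0^2.$$

In the remaining case, the difference in (5) is at most $(k/2)\log2$. Hence $\Delta^{\rm s}_k\le\max\{\frac12\log2,\ \log2-c_Te_0^2\}$ for every $k$. ∎

## Appendix E. Proofs of Theorems IV.1 and IV.2

**Theorem IV.1.** Apply (7) given $(U,V)$, with $W=X^k$ and $(A,B)=(Y',Y)$. Since the channels are memoryless, $X^k$ can be replaced by $X_i$ in the $i$-th summand. Each summand is then at most $C_{\rm M}$, so $\Delta^{\rm f}_k\le C_{\rm M}$.

For equality, take $X^k$ i.i.d. according to a distribution achieving $C_{\rm M}$. Take $V=U$ independent of $X^k$, with $H(U)=kI(X;Y')$. Then $J^{\rm f}_{T'^k}=0$ and $J^{\rm f}_{T^k}=-kC_{\rm M}$. ∎

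**Theorem IV.2.** Let $(W_1,W_2)$ achieve $J^{\rm c}_{T'}(Q)$, and fix a supplement. Generate $(Y,S)$ from $X$, then $Y'$ from $(Y,S)$, then $V$ from $(Y',W_2)$. The pair $(W_1,(W_2,S))$ is feasible for $T$, and $I(W_1;Y'|W_2)\le I(W_1;Y,S|W_2)$. By (8),

$$J^{\rm c}_{T'}(Q)\le J^{\rm c}_T(Q)+I(X;S).$$

This proves the upper bound in (6).

Conversely, fix $P_X$ and take the target with $U=X$ and $V\sim T'(\cdot|X)$. It is achieved over $T'$ by $V=Y'$. For any pair feasible over $T$, we have $I(W_1;Y|W_2)\le I(W_1;X|W_2)$, so the objective in (3) is at most $-I(X;W_2)$. Moreover, $P(w_2|x)$ is a supplement, once it is extended outside the support of $P_X$ by revealing $x$. This proves the lower bound in (6).

If $T\succeq^{\rm c}_kT'$, then $T\succeq^{\rm c}_1T'$ by App. A. In the preceding argument with $P_X$ uniform, an optimal $W_2$ must then be independent of $X$. Averaging $P(v|y,w_2)$ over $w_2$ exhibits $T'$ as a degraded version of $T$.

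If $T'$ is a degraded version of $T$, then a constant $S$ is a supplement for the pair $(T^k,T'^k)$. Applying (6) to this pair gives $\Delta^{\rm c}_k=0$. ∎
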